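# Plausible Deniability from One Sandwich Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausibly Deniable Stochastic Gradient Descent (PD-SGD) releases a noisy gradient only when enough mini-batches could have produced it. Bao et al. give two guarantees for an iteration of this algorithm: batch-level plausible deniability and differential privacy. They argue each by its own case analysis.

In this paper, we derive both guarantees from one lemma with a one-paragraph proof. The lemma compares unnormalized output distributions before and after a batch is added. We obtain the original constants or better ones, and for threshold noise parameter $\beta\ge2$ the additive slack drops by a factor of the trade-off parameter $t$. We also state three hypotheses on which the original argument relies, and show that none can be removed.

## 1 Introduction

Private training usually limits the influence of each example by clipping its gradient [1]. PD-SGD [2] instead draws a noisy gradient from a random batch and submits it to a randomized privacy test. The main theorem of Bao et al. (their Section 4.5, stated formally as Lemmas 4 and 5) says that this step hides both the presence of a batch and the presence of an example.

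Their analysis treats adding a batch and modifying a batch separately. Each argument splits according to how many alternatives the differing batch has, and compares that batch in one run with its alternatives in the other. Each then bounds a ratio of sums to handle rejections.

This paper gives a shorter proof, based on two changes.

- **Do not divide by the number of batches.** Adding a batch can then only increase the accepted mass, so deleting one costs nothing in an upper bound. Modifying a batch is a deletion followed by an addition, and differential privacy needs no second analysis.
- **Compare the new batch with its alternatives within the same run.** If it contributes $a$ and has $k$ other alternatives, the identity $a=\frac kt a+(1-\frac kt)a$ yields the multiplicative and additive terms together. This removes the case split and improves the slack.

In summary, a single comparison (Lemma 1) implies both guarantees (Theorem 1). The whole proof is in Appendices B.1 and B.2 and relies on no cited result.

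## 2 Background & Related Works

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) [4] if
$$\Pr(\mathcal M(D_1)\in Y)\le e^\varepsilon\Pr(\mathcal M(D_2)\in Y)+\delta$$
for all neighboring datasets $D_1,D_2$ and all events $Y$. Neighbors differ either by adding or removing an example, or by substituting one.

**Plausible deniability.** Bindschaedler et al. [3] introduced the randomized test for data synthesis and proved a DP bound of the same form for released records. Bao et al. [2] carried it over to gradients and added a ceiling on the passing probability to control what rejections reveal. These are the closest proofs we know. The idea of charging the new seed's likelihood to its alternatives comes from them, and the elementary estimates (4) below are essentially Lemma 2 of [2].

**Other ingredients.** The geometric noise is due to Ghosh et al. [6]. We borrow the word "crowd" from the related notion of Gehrke et al. [5]. The advantage bound in Corollary 1 is Lemma 1 of [2], and Humphries et al. [7] prove its DP analogue.

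## 3 Privacy for One Learning Step

### 3.1 PD Criterion

A step takes a family $\mathfrak B$ of batches and outputs a vector in $\mathbb R^d$ or the rejection symbol $\perp$. We write $P_{\mathfrak B}$ for the output density with respect to Lebesgue measure plus a unit atom at $\perp$. We write $\mathfrak B^+$ for $\mathfrak B$ with one more batch $B^\star$.

**Definition 1** ([2]). *A step satisfies the $(\lambda,\lambda')$-PD criterion on $m$ batches if, for all $\mathfrak B$ of size $m$ and all $B^\star$, there is a function $c\ge0$ with $\int c\le\lambda'$ such that, pointwise,*
$$P_{\mathfrak B^+}\le\lambda P_{\mathfrak B}+c\qquad\text{and}\qquad P_{\mathfrak B}\le\lambda P_{\mathfrak B^+}+c .$$

### 3.2 From Datasets to Batches

For DP, the dataset is first divided at random into $m$ batches. We call the partition rule *stable* if the partitions of any two neighbors can be coupled so that they share $m-1$ batches. Two standard rules are stable, as one sees by making the same random choices for the common examples:

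- assigning each example independently to a uniform batch, under either notion of neighbors (an empty batch has gradient $0$);
- shuffling and splitting into batches of prescribed sizes, under substitution.

## 4 Plausibly Deniable Stochastic Gradient Descent

Fix the model parameters, real numbers $\alpha,\beta>1$, $\sigma>0$ and $0<\psi<1$, and integers $m\ge T>t\ge1$. Let $f_B$ be the density of $\mathcal N(g_B,\sigma^2I)$, where $g_B$ is the gradient on batch $B$. The loss function is arbitrary.

### 4.1 Privacy Testing

Given $g\in\mathbb R^d$, a set of batches is a *crowd* if:

- **Integer counting:** its members have the same value of $\lfloor\log_\alpha f_B(g)\rfloor$.
- **Clique counting:** any two members satisfy $f_B(g)\le\alpha f_{B'}(g)$.

For either test, the count $\tau(g,B,\mathfrak B)$ is the size of a largest crowd in $\mathfrak B$ containing $B$. We use two facts: subsets of crowds are crowds, and likelihoods within a crowd differ by a factor of at most $\alpha$.

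We combine the noise and the ceiling of [2] into one random threshold $S$. With probability $\psi$, let $S=\infty$. Otherwise let $S=T-Z$, where $\Pr(Z=j)=\frac{\beta-1}{\beta+1}\beta^{-|j|}$ for $j\in\mathbb Z$. A count of $k$ passes with probability $p_k=\Pr(S\le k)$ and fails with probability $q_k=1-p_k$.

### 4.2 Algorithm

One step of PD-SGD on $\mathfrak B$ proceeds as follows.

1. Choose a seed $B\in\mathfrak B$ uniformly and draw $g\sim f_B$.
2. Draw $S$ independently.
3. Output $g$ if $\tau(g,B,\mathfrak B)\ge S$, and $\perp$ otherwise.

Thus $P_{\mathfrak B}(g)=A_{\mathfrak B}(g)/|\mathfrak B|$ and $P_{\mathfrak B}(\perp)=R_{\mathfrak B}/|\mathfrak B|$, where the accepted and rejected masses are
$$A_{\mathfrak B}(g)=\sum_{B\in\mathfrak B}f_B(g)\,p_{\tau(g,B,\mathfrak B)},\qquad R_{\mathfrak B}=\sum_{B\in\mathfrak B}\int f_B(g)\,q_{\tau(g,B,\mathfrak B)}\,dg .$$

### 4.3 Batch PD & Differential Privacy

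Define
$$\Lambda=\beta\Big(1+\frac\alpha t\Big),\qquad \kappa=\min\Big\{\beta,\ \frac{\beta-1+\psi}{\beta\psi}\Big\},\qquad \Delta=\max_{k=0,1,2,\dots}\Big(1-\frac kt\Big)p_{k+1}.$$

**Lemma 1** (Sandwich). *For every family $\mathfrak B$, of any size, and every added batch $B^\star$:*
$$A_{\mathfrak B}\ \le\ A_{\mathfrak B^+}\ \le\ \Lambda A_{\mathfrak B}+\Delta f_{B^\star},\tag{1}$$
$$R_{\mathfrak B}/\kappa+\psi\ \le\ R_{\mathfrak B^+}\ \le\ R_{\mathfrak B}+1.\tag{2}$$

**Theorem 1.** *Consider one step of PD-SGD with integer or clique counting.*

*(a) It satisfies the PD criterion on $m$ batches with*
$$\lambda=\max\Big\{\frac m{m+1}\Lambda,\ \ \frac{m+1}m\kappa,\ \ \frac m{m+1}\Big(1+\frac1{m\psi}\Big)\Big\},\qquad\lambda'=\frac\Delta{m+1}.$$

*(b) When run on a stable partition into $m$ batches, it is $(\varepsilon,\delta)$-DP with $\varepsilon=\ln\Lambda$ and $\delta=\Delta/m$, provided that*
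$$\psi\ge\frac{t}{\beta(t+\alpha m)}.\tag{3}$$

*(c) We have $\Delta\le(1-\psi)\beta^{-(T-t)}$. If $\beta\ge2$, then $\Delta\le\frac1t(1-\psi)\beta^{-(T-t)}$.*

Replacing $\kappa$ by $\frac{\beta-1+\psi}{\beta\psi}$ and $\Delta$ by the first bound in (c) gives exactly the constants of Lemmas 4 and 5 in [2]. The DP proof there ends by requiring a suitable $\psi$. Condition (3) admits every $\psi$ meeting that requirement, as well as the suggested value $\psi=(\beta+1)^{-1}$ (Appendix A).

**Corollary 1.** *Suppose an adversary chooses $m$ batches $\mathfrak B$ and a batch $B^\star$, and a fair coin decides whether the step runs on $\mathfrak B$ or $\mathfrak B^+$. The adversary's advantage $2\Pr(\text{correct})-1$ in guessing the coin from the output is at most $(\lambda-1+\lambda')/(\lambda+1)$.*

The proofs are in Appendix B.

## 5 Why the Hypotheses Are Needed

Theorem 1 names the counting rule, the condition on $\psi$, and the stability of the partition. The lemma statements in [2] omit these, although the proofs there use all three. The following examples show that the guarantees fail without them, even with the larger slack of [2]. The examples play no part in the proof of Theorem 1. Throughout, $d=\sigma=1$.

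**Counting rule.** Bao et al. also consider *simple counting*, which counts all batches whose likelihood is within a factor $\alpha$ of the seed's. Fix $\beta$ and $\psi$, and let $\alpha=e^2$ and $m=T=2t$. Take $t$ batches with gradient $1$ and $t$ with gradient $-1$. For $g\in Y=(1,\frac32)$, the log-likelihood ratio between the groups is $2g>2$. Every count is therefore $t$, and $Y$ is output with probability at most $\beta^{-t}$.

Now add a batch with gradient $0$, or substitute it for an old one. Since $|{\pm g}-\frac12|<2$ on $Y$, its count there is at least $T$. So $Y$ is output with probability $\Omega(1/t)$. As $t\to\infty$, both $\lambda$ and $\Lambda$ stay bounded and the slack is at most $\beta^{-t}$. Hence (a) fails, and so does (b) with one example per batch.

**Ceiling.** Let $\beta=2$, $T=3$ and $t=1$, with one example per batch, so that $\delta\le\frac1{4m}$. If all gradients are $0$, the rejection probability is $q_m\le\psi+2^{2-m}$. Substitute one example by another with gradient $L\to\infty$. When it is the seed, its count is $1$ with probability tending to one. In the limit the rejection probability is at least $q_1/m\ge\frac3{4m}$. The DP guarantee thus forces
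$$\psi\ge\frac1{4(1+\alpha)m}-2^{2-m}.$$
Condition (3) asks for $\psi\ge\frac1{2(1+\alpha m)}$, which has the same order.

**Partition.** Consider shuffling and splitting into batches whose sizes differ by at most one, under add/remove neighbors. The coupling proposed in [2] always places the new example in a largest batch, which a uniform shuffle does not do. For this rule the claimed $\varepsilon$ is in fact too small.

Fix $\alpha,\beta,\psi$, let $m=T=2t$, and let a batch's gradient be the sum over its examples. Let $D$ contain $m$ examples of gradient $L$, and let $z$ have gradient $2L$. Under $D$, all $m$ batches have gradient $L$. Under $D\cup\{z\}$, the only two-example batch misses $z$ with probability $\frac{m-1}{m+1}$. In that case $m-2$ batches have gradient $L$ and two have gradient $2L$.

As $L\to\infty$, the probabilities of an output in $(-\infty,3L/2)$ tend to $p_T$ and $(\beta^{-2}+O(1/m))\,p_T$ respectively, where $p_T=(1-\psi)\frac{\beta}{\beta+1}$. As $m\to\infty$ their ratio tends to $\beta^2$, whereas $\Lambda\to\beta$ and $\delta\to0$. Appendix A gives a valid bound for this rule.

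## 6 Conclusions

Both privacy guarantees of PD-SGD follow from one comparison of unnormalized masses. The proof uses only that each $f_B$ is a positive probability density, so it also covers non-Gaussian noise.

The result concerns a single iteration. Composition [4] extends it to a training run as in [2], and we do not improve that step. It also does not apply to simple counting, the default test in the experiments of [2], for which the stated bounds are false.

## Road Map

- **Appendix A**, *Ceilings & Partitions*: the scope of condition (3), and a bound for balanced shuffling.
- **Appendix B**, *Proofs*: Lemma 1, Theorem 1, and the two corollaries.

## A Ceilings & Partitions

**Admissible ceilings.** Since $t<\alpha m$, condition (3) holds whenever $\psi\ge\frac1{2\beta}$, and in particular for $\psi=(\beta+1)^{-1}$.

The DP proof in [2] needs its bound on the rejection ratio to be at most $\Lambda$. With $u=\psi^{-1}-1$, this requires
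$$\frac{\beta-1+\psi}{\beta\psi}\cdot\frac{m-1+\psi^{-1}}m=\Big(1+\frac{\beta-1}\beta u\Big)\Big(1+\frac um\Big)\le\Lambda .$$
If (3) fails, then $u>\alpha\beta m/t>\beta$, and the two factors exceed $\beta$ and $1+\alpha/t$ respectively. So this requirement implies (3).

**Balanced shuffling.** The last example of Section 5 shows that the factor $2$ below is asymptotically necessary.

**Corollary 2.** *Assume (3), and let $\varepsilon,\delta$ be as in Theorem 1(b). If the dataset is shuffled and split into $m$ batches whose sizes differ by at most one, the step is $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP under add/remove neighbors.*

## B Proofs

### B.1 Proof of Lemma 1

We first record that
$$p_k\le p_{k+1}\le\beta p_k,\qquad \psi\le q_{k+1}\le q_k\le\kappa\,q_{k+1}.\tag{4}$$
Monotonicity and the lower bound $\psi$ are immediate. The masses of $S$ at consecutive integers are within a factor $\beta$, so summing them gives $p_{k+1}\le\beta p_k$ and $q_k\le\beta q_{k+1}$. The former also gives $q_k\le\frac{\beta-1+q_{k+1}}\beta\le\frac{\beta-1+\psi}{\beta\psi}\,q_{k+1}$.

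*Proof of Lemma 1.* Adding $B^\star$ raises each old count by $0$ or $1$, because deleting $B^\star$ from a crowd leaves a crowd. By (4), this gives the left side of (1). It also gives (2), since the new term of $R_{\mathfrak B^+}$ lies in $[\psi,1]$. Now fix $g$ and write $A_{\mathfrak B^+}(g)=U+a$, where $a$ is the term of $B^\star$. By (4) again, $U\le\beta A_{\mathfrak B}(g)$. Let a largest crowd containing $B^\star$ have $k\ge0$ other members, so that $a=f_{B^\star}(g)\,p_{k+1}$. Each of these members has likelihood at least $f_{B^\star}(g)/\alpha$ and count at least $k+1$ in $\mathfrak B^+$, so each contributes at least $a/\alpha$ to $U$. Hence $ka\le\alpha U$, and
$$U+a\ =\ U+\frac kt\,a+\Big(1-\frac kt\Big)a\ \le\ \Big(1+\frac\alpha t\Big)U+\Delta f_{B^\star}(g)\ \le\ \Lambda A_{\mathfrak B}(g)+\Delta f_{B^\star}(g).\qquad\square$$

### B.2 Proof of Theorem 1

By (4), every family of $m$ batches has rejected mass at least $m\psi$.

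*(a)* Normalizing (1) and (2), and using $1\le R_{\mathfrak B}/(m\psi)$, we get
$$\begin{aligned}
P_{\mathfrak B^+}(g)&\le\frac m{m+1}\Lambda\,P_{\mathfrak B}(g)+\frac{\Delta f_{B^\star}(g)}{m+1},&\qquad P_{\mathfrak B}(g)&\le\frac{m+1}m\,P_{\mathfrak B^+}(g),\\
P_{\mathfrak B^+}(\perp)&\le\frac m{m+1}\Big(1+\frac1{m\psi}\Big)P_{\mathfrak B}(\perp),&\qquad P_{\mathfrak B}(\perp)&\le\frac{m+1}m\,\kappa\,P_{\mathfrak B^+}(\perp).
\end{aligned}$$
Since $\kappa\ge1$, Definition 1 holds with $c=\Delta f_{B^\star}/(m+1)$ on $\mathbb R^d$ and $c(\perp)=0$.

*(b)* Let $\mathfrak B_1$ and $\mathfrak B_2$ be obtained from a common family $\mathfrak C$ of $m-1$ batches by adding $B_1$ and $B_2$ respectively. Apply the upper bounds of Lemma 1 to $\mathfrak B_1$ and the lower bounds to $\mathfrak B_2$:
$$\begin{aligned}
A_{\mathfrak B_1}&\le\Lambda A_{\mathfrak C}+\Delta f_{B_1}\le\Lambda A_{\mathfrak B_2}+\Delta f_{B_1},\\
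R_{\mathfrak B_1}&\le R_{\mathfrak C}+1\le\beta R_{\mathfrak B_2}+1-\beta\psi\le\Lambda R_{\mathfrak B_2}.
\end{aligned}$$
The second line uses $\kappa\le\beta$ and then (3), which says that $1-\beta\psi\le\frac{\alpha\beta}t\,m\psi$. Dividing by $m$ and integrating over any event $Y\subseteq\mathbb R^d\cup\{\perp\}$ gives
$$\Pr(Y\mid\mathfrak B_1)\le\Lambda\Pr(Y\mid\mathfrak B_2)+\Delta/m.\tag{5}$$
Averaging (5) over the coupled partitions proves (b).

*(c)* A geometric sum gives $p_k=(1-\psi)\frac\beta{\beta+1}\beta^{-(T-k)}$ for $k\le T$. The terms defining $\Delta$ are nonpositive for $k\ge t$ and at most $p_t$ for $k<t$, which proves the first bound. More precisely, for $1\le j\le t$ the term $k=t-j$ equals $j\beta^{1-j}p_t/t$. This is at most $p_t/t$ when $\beta\ge2$. $\square$

### B.3 Proofs of the Corollaries

*Proof of Corollary 1.* The best advantage is the total variation distance $v$ between the two output distributions. Definition 1 gives $\max(P_{\mathfrak B},P_{\mathfrak B^+})\le\lambda\min(P_{\mathfrak B},P_{\mathfrak B^+})+c$. Integrating yields $1+v\le\lambda(1-v)+\lambda'$, which is the claim. $\square$

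*Proof of Corollary 2.* Append $z$ to a uniform ordering of $D$ and swap it with the entry in a uniform position, possibly its own. The result is a uniform ordering of $D\cup\{z\}$. In both orderings, assign position $i$ to batch $i\bmod m$. The two partitions differ in at most two batches. Apply (5) twice, in either direction, and average over the coupling. $\square$
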